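# High-Gain Limits of Error-Dependent MIMO Amplify-and-Forward Precoding with a Kalman Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked control system of Zhang, Lau and Zhang. A sensor with maximum amplify-and-forward (AF) gain $\bar F$ sends an $L$-dimensional plant state over an $N_r\times N_t$ Rayleigh channel, where $2\le L\le\min\{N_t,N_r\}$. The controller knows the effective channel and runs the Kalman recursion. We bound the best mean square error (MSE) as $\bar F\to\infty$, for a fixed slot duration and nondegenerate plant noise. If the precoder sees the estimation error only after a one-slot delay, fewer than $L$ real streams leave an error floor, and $L$ streams give an MSE of order $L^2/(N\bar F)$, where $N=\max\{N_t,N_r\}$. If it sees the current error, then for every plant with well-conditioned noise, $O(\log L)$ streams achieve $O(\log^2L/(N\bar F))$. We prove a matching lower bound for expanding plants, whose singular values lie in a fixed compact subset of $(1,\infty)$. For these plants, the best dimension factor with a fixed number $r\ge2$ of real streams is $L^{1/r+o(1)}$, and the best MSE with one real stream is $\Theta(\bar F^{-3/4})$.

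## I. Introduction

### A. Background

In a wireless networked control system (NCS), the precoder at the sensor determines which combinations of the plant states the controller observes. In [2], Kalman filtering with faded measurements is analyzed. In [3], MIMO precoders for energy harvesting sensors are designed using a covariance bound on the MSE. In [4] and [5], the authors study when linear codes keep the error bounded over power-constrained vector channels. In [6], the best error-oblivious schedule for $L$ correlated random walks is shown to have an error of order $L^2$. Letting the sensor react to the realized error is the idea behind event-based sampling [7] and state-dependent power control [8].

The closest work is that of Zhang, Lau and Zhang [1], who let the *direction* of the precoder depend on the error. Their policy sends one real stream on the strongest eigenchannel, and they state that its MSE is $O(1/\bar F)$. They give no converse in $\bar F$ and do not track the dependence on $L$. To our knowledge, the best high-gain MSE of their policy class has not been determined.

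### B. Our Contribution

For expanding plants with well-conditioned noise, we determine the optimal MSE as follows. The limit $\bar F\to\infty$ is taken before $L$ grows.

| Real streams | Delayed error | Current error |
|---|---|---|
| $1$ | error floor | $\Theta(\bar F^{-3/4})$ |
| fixed $r$, $2\le r<L$ | error floor | $L^{1/r+o(1)}/(N\bar F)$ |
| unrestricted | $\Theta(L^2)/(N\bar F)$ | $\Theta(\log^2L)/(N\bar F)$ |

The middle column, and the upper bounds in the last column, hold for every plant matrix. The policy of [1] belongs to the upper left entry, so its stated $O(1/\bar F)$ decay fails for $L\ge2$. On expanding plants, no other policy with one real stream attains that rate either.

The upper bounds use a decomposition of the error that is well conditioned regardless of the Riccati matrix. The lower bounds show that an accurate policy must itself spread the spectrum of that matrix over many scales.

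*Notations:* $|\cdot|$ is the Euclidean norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. Logarithms are natural. Positive constants $c,C$ may change from line to line.

## II. System Model

### A. Plant and Channel

The plant and the received signal are
$$x(n+1)=Ax(n)+Bu(n)+w(n),\qquad y(n)=H(n)F(n)x(n)+z(n).$$
Here $x(n)\in\mathbb R^L$, $w(n)\sim\mathcal N(0,W)$ with $W\succ0$, and $z(n)\sim\mathcal{CN}(0,I)$. The matrix $H(n)\in\mathbb C^{N_r\times N_t}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The noises and channels are mutually independent and i.i.d. over time. We assume $2\le L\le\min\{N_t,N_r\}$ and put $N=\max\{N_t,N_r\}$. The precoder satisfies $\|F(n)\|_F^2\le\bar F$.

Rescaling $x$ does not change the product of $\bar F$ and the MSE. We therefore normalize
$$I\preceq W\preceq\omega I,$$
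where $\omega$ bounds the condition number of $W$.

**Definition 1 (Expanding Plant).** The plant is *expanding* with parameters $1<a\le\bar a$ if all singular values of $A$ lie in $[a,\bar a]$.

For example, $A=\exp(\tilde A\tau)$ is expanding when $\tilde A+\tilde A^T\succ0$. This includes the plant simulated in [1].

### B. Kalman Receiver

Define the real effective channel
$$E(n)=\sqrt2\begin{bmatrix}\operatorname{Re}H(n)F(n)\\ \operatorname{Im}H(n)F(n)\end{bmatrix}.$$
Its rank is the *number of real streams*. In real form, the filter of [1, Problem 1] is
$$\begin{aligned}
e(n)&=A\Delta(n-1)+w(n-1), & K&=\Sigma E^T(E\Sigma E^T+I)^{-1},\\
\Delta(n)&=(I-KE)e-K\zeta, & P&=(I-KE)\Sigma,\\
\Sigma(n+1)&=APA^T+W.
\end{aligned}\tag{1}$$
Omitted time indices equal $n$, $\zeta\sim\mathcal N(0,I)$ is the channel noise, $\Delta(0)=0$ and $\Sigma(0)=0$. Thus $\Sigma(n)\succeq I$ for $n\ge1$. Averaging $|\Delta(n)|^2$ over $\zeta$ gives
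$$\gamma_n=|(I-KE)e|^2+\|K\|_F^2. \tag{2}$$

**Remark 1 (Scope).** As in [1], the controller knows $HF$ exactly and uses (1). When $F$ depends on the error, (1) need not give the conditional mean, and $\Sigma$ need not be the error covariance. All our bounds concern the true error $\Delta$. The error-dependent policies below rely on exact knowledge of $HF$. The converses do not cover other receivers, which could decode the state from $HF$ itself.

## III. MIMO AF Precoding Problem Formulation

The *past* at slot $n$ consists of the known initial state, $w(0),\dots,w(n-2)$, and all channels and channel noises before slot $n$. It determines $\Sigma(n)$ and $\Delta(n-1)$, and it is independent of $(w(n-1),H(n))$.

**Definition 2 (Precoding Policies).** A *policy* chooses $F(n)$ from the past, $H(n)$ and $w(n-1)$. It is *delayed* if it does not use $w(n-1)$.

The first class is that of [1, Definition 1]. Every policy based on the state $(\Delta(n-1),\Sigma(n),H(n))$ of [1] is delayed.

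**Problem 1 (High-Gain MSE).** Let $D_r(\bar F)$ be the infimum of
$$D=\limsup_{m\to\infty}\frac1m\sum_{n=1}^m\mathbb E|\Delta(n)|^2$$
over policies with at most $r$ real streams in every slot. Determine the decay of $D_r$ and the coefficients
$$M_r^-=\liminf_{\bar F\to\infty}N\bar FD_r,\qquad M_r^+=\limsup_{\bar F\to\infty}N\bar FD_r .$$

Any $r\ge L$ imposes no restriction. We put no price on the gain, so our lower bounds on the MSE hold at every price. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the squared singular values of $H$.

**Lemma 1 (Available Gain).** Every precoder satisfies $\|E\|_F^2\le2\sigma_1\bar F$, and $\mathbb E\sigma_1\le10N$. Conversely, for $r\le L$ put
$$g=2\bar F\Big/\sum_{k=1}^r\sigma_{\lceil k/2\rceil}^{-1}.$$
For any collection of at most $r$ real unit vectors $q_k$, some feasible precoder gives $E^TE=g\sum_kq_kq_k^T$. Moreover, $\mathbb E[1/g]\le3r/(2N\bar F)$.

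**Theorem 1 (Limits of Delayed Policies).** Let $D_r^{\rm del}$ be the infimum over delayed policies with at most $r$ real streams. For every $A$ and $\bar F>0$,
$$D_r^{\rm del}\ge L-r,\qquad \frac{L^2}{L+20N\bar F}\le D_L^{\rm del}\le\frac{3L^2}{2N\bar F}.$$

*Proof:* See Appendix A for both statements.

The policy of [1] is delayed and has $\operatorname{rank}E\le1$, so its MSE is at least $L-1$ at every gain. The expansion in [1, Appendix I] does not apply because it inverts the rank-one matrix $HF(HF)^\dagger$.

## IV. Error-Matched MIMO AF Precoding

### A. Decomposition of the Prediction Error

From now on, coordinates refer to an orthonormal eigenbasis of $\Sigma$, in increasing order of the eigenvalues. At high gain, a beam parallel to $\Sigma^{-1}y$ removes the component $y$ of the error. It amplifies the channel noise by
$$\kappa(y)=\frac{|y|\,|\Sigma^{-1}y|}{y^T\Sigma^{-1}y}.$$
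We therefore split $e$ into a few components with small $\kappa$.

**Lemma 2 (Well-Conditioned Decomposition).** Let $\Sigma\succ0$, $e_1\ne0$ and $r\ge1$. Then $e$ is a sum of at most $r$ nonzero vectors $y_k$ such that
$$y_k^T\Sigma^{-1}y_l=0\ \ (k\ne l),\qquad |y_k|^2\le2|e|^2,\qquad \kappa(y_k)^2\le6\big(|e|/|e_1|\big)^{2/r}.$$

*Proof:* See Appendix B, where the construction is explicit.

The bound does not involve the eigenvalues of $\Sigma$. The policy therefore does not need to keep $\Sigma(n)$ bounded.

**Algorithm 1 (Error-Matched Precoding, $r\ge3$).** In each slot:

- **Step 1:** The sensor decomposes $e(n)$ by Lemma 2.
- **Step 2:** It transmits with the precoder of Lemma 1 for $\min\{r,L\}$ streams and $q_k=\Sigma^{-1}y_k/|\Sigma^{-1}y_k|$.
- **Step 3:** The controller applies (1).

The variants for $r=1,2$ are given in Appendix C.

### B. Performance Analysis

**Theorem 2 (Achievable MSE).** For every $A$:

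(a) $D_1=O(\bar F^{-3/4})$, with a constant depending on the system.

(b) $M_2^+\le C_\varepsilon(\omega L)^{1/2+\varepsilon}$ for every $\varepsilon>0$.

(c) $M_r^+\le Cr^2(\omega L)^{1/r}$ for every $r\ge3$. In particular, $r=\lceil\log(\omega L)\rceil+2$ gives $M_r^+\le C\log^2(\omega L)$.

(d) If $\|A\|<1$, then $M_1^+\le C\omega/(1-\|A\|^2)$.

Here $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.

*Proof:* See Appendix C.

For large $\bar F$, these policies keep $\mathbb E|\Delta(n)|^2$ bounded. The plant state is then mean-square bounded under any stabilizing certainty equivalent gain.

## V. Performance Lower Bounds

**Theorem 3 (One Real Stream).** If every eigenvalue of $A$ has modulus greater than one, then $D_1\ge c\bar F^{-3/4}$ for all large $\bar F$. The constant depends on the system.

*Proof:* See Appendices D and E.

**Theorem 4 (Dependence on the Dimension).**

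(a) For every plant, $M_L^-\ge1/20$.

(b) For every expanding plant, $M_L^-\ge c\log^2L$, where $c=c(a,\bar a,\omega)$.

(c) For every expanding plant, $r\ge2$ and $\varepsilon>0$, we have $M_r^-\ge cL^{1/r-\varepsilon}$, where $c=c(a,\bar a,\omega,r,\varepsilon)$.

*Proof:* See Appendices D, F and G.

Theorems 1–4 give every entry of the table. Theorem 2(d) shows that the growth in $L$ and the exponent $3/4$ both disappear when $\|A\|$ is bounded away from one from below.

**Remark 2 (Origin of the Logarithm).** Each accurate update creates a small eigenvalue of $\Sigma$, which the plant then expands. The spectrum spreads, and $KE$ becomes nearly block triangular in the eigenbasis. Such a matrix needs nuclear norm of order $\log L$ to fix a typical Gaussian vector. This last step is akin to the logarithmic growth of triangular truncation [9]. Our eigenvalue counts use potentials with moving thresholds, in the spirit of [10], and our choice of scales is a form of the standard entropy increment argument.

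## VI. Summary

For the Kalman receiver of [1] and well-conditioned noise, using the current error lowers the high-gain dimension factor from order $L^2$ to $O(\log^2L)$. On expanding plants this order is optimal, a fixed number $r\ge2$ of real streams gives $L^{1/r+o(1)}$, and one real stream has gain exponent exactly $3/4$. We have not determined the leading constants, or the optimal order for intermediate plants such as $A=I$.

## Appendix A: Proof of Lemma 1 and Theorem 1

We have $\|E\|_F^2=2\|HF\|_F^2\le2\sigma_1\bar F$. The norm of a real standard Gaussian $N_r\times N_t$ matrix has mean at most $2\sqrt N$ and variance at most one [11]. Applying this to the real and imaginary parts of $H$ gives $\mathbb E\sigma_1\le2(4N+1)\le10N$.

Let $v_i$ be the right singular vectors of $H$. Put $\iota_k=1$ for odd $k$ and $\iota_k=\sqrt{-1}$ for even $k$, and take
$$F=\sqrt{g/2}\,\sum_k\iota_k\,\sigma_{\lceil k/2\rceil}^{-1/2}\,v_{\lceil k/2\rceil}\,q_k^T.$$
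All cross terms in $F^\dagger F$ and $F^\dagger H^\dagger HF$ are zero or imaginary. Hence $\|F\|_F^2\le\bar F$ and $E^TE=2\operatorname{Re}F^\dagger H^\dagger HF=g\sum_kq_kq_k^T$.

Let $m=\lceil r/2\rceil$, and let $G$ be an $N\times m$ submatrix of $H$ or $H^\dagger$. The inverse Wishart mean is $\mathbb E\operatorname{Tr}(G^\dagger G)^{-1}=m/(N-m)$ [12]. By interlacing and $N-m\ge N/3$,
$$\mathbb E\sum_{k\le r}\sigma_{\lceil k/2\rceil}^{-1}\le\frac rm\,\mathbb E\sum_{i\le m}\sigma_i^{-1}\le\frac r{N-m}\le\frac{3r}N.$$
This proves Lemma 1.

For a delayed policy, the mean of (2) over $w(n-1)$ is at least $\|I-KE\|_F^2+\|K\|_F^2$. Its minimum over all matrices $K$ is
$$\operatorname{Tr}(I+E^TE)^{-1}\ge\max\Big\{L-r,\ \frac{L^2}{L+2\sigma_1\bar F}\Big\}.$$
Jensen's inequality gives the lower bounds. For the upper bound take $E^TE=gI$. This precoder depends only on $H$, so $P$ is the true conditional covariance, and $\operatorname{Tr}P\le L/g$. ∎

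## Appendix B: Proof of Lemma 2

Put $R=(|e|/|e_1|)^{2/r}$. If $R=1$, take $y_1=e$. Assume $R>1$.

*A. Construction.* Set $p_0=0$, $p_1=1$ and $m_k=\sum_{p_{k-1}<i\le p_k}e_i^2$. Let $p_{k+1}$ be the first index for which $m_{k+1}\ge Rm_k$. Stop at $p_\ell$ when there is no such index, and put $p_{\ell+1}=L+1$. Then $e_{p_k}\ne0$ for $k\le\ell$, and
$$m_k':=\sum_{p_k<i<p_{k+1}}e_i^2<Rm_k.$$
If $\ell\ge2$, then $R^{\ell-1}e_1^2\le m_\ell<|e|^2=R^re_1^2$. Hence $\ell\le r$.

For $k\le\ell$, write $p=p_k$ and let $t_k\ge1$ solve
$$t_k(t_k-1)e_p^2=\sum_{p_{k-1}<i<p}(1-\lambda_i/\lambda_p)e_i^2. \tag{3}$$
Define
$$(z_k)_i=\begin{cases}0,&i\le p_{k-1},\\ (\lambda_i/\lambda_p)e_i,&p_{k-1}<i<p,\\ t_ke_p,&i=p,\\ e_i,&i>p.\end{cases}$$
Put $z_{\ell+1}=0$ and $y_k=z_k-z_{k+1}$. Since $z_1=e$, the $y_k$ sum to $e$.

*B. Orthogonality.* Equation (3) says that $z_k^T\Sigma^{-1}(e-z_k)=0$. For $k<l$, the vector $z_k$ agrees with $e$ on the support of $z_l$. Hence $z_k^T\Sigma^{-1}z_l=z_l^T\Sigma^{-1}z_l$. These products depend only on the larger index, so the $y_k$ are $\Sigma^{-1}$-orthogonal.

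*C. Conditioning.* Fix $k$, and put $y=y_k$, $p=p_k$ and $q=\lambda_p\,y^T\Sigma^{-1}y$. On the coordinates $i\le p$ we have $y=z_k$. By (3),
$$h:=\lambda_p\sum_{i\le p}\frac{y_i^2}{\lambda_i}=\sum_{p_{k-1}<i<p}e_i^2+t_ke_p^2\in[m_k,2m_k].$$
Also $h\le q$.

On the coordinates $i>p$ we have $y=e-z_{k+1}$. For $k<\ell$, (3) gives $(t_{k+1}-1)^2e_{p_{k+1}}^2\le m_k'$. Thus $\sum_{i>p}y_i^2\le2m_k'$ for every $k$, and
$$|y|^2\le h+2m_k'\le\min\{2|e|^2,\ (1+2R)q\}.$$
Finally,
$$\lambda_p^2|\Sigma^{-1}y|^2=\sum_{p_{k-1}<i<p}e_i^2+\sum_{i\ge p}(\lambda_p/\lambda_i)^2y_i^2\le2q.$$
Therefore $\kappa(y)^2\le2(1+2R)\le6R$. ∎

## Appendix C: Proof of Theorem 2

Suppose that $e=y_0+\sum_{k\ge1}y_k$ is a $\Sigma^{-1}$-orthogonal decomposition. The part $y_0$ is not sent. There are at most $r$ other parts, each with $|y_k|^2\le2|e|^2$, and they are sent as in Step 2.

Put $s_k=q_k^T\Sigma q_k\ge1$. Since $P^{-1}=\Sigma^{-1}+E^TE$ and $K=PE^T$, we have
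$$Pq_k=\frac{\Sigma q_k}{1+gs_k},\qquad (I-KE)e=y_0+\sum_{k\ge1}\frac{y_k}{1+gs_k}.$$
Using $\|K\|_F^2=g\sum_k|Pq_k|^2$ and $\kappa(y_k)=|\Sigma q_k|/s_k$, we obtain
$$\gamma_n\le2|y_0|^2+\frac{4r^2|e|^2}{(1+g)^2}+\frac1g\sum_{k\ge1}\kappa(y_k)^2. \tag{4}$$
Here $g$ is independent of $(e,\Sigma)$. Dominated convergence gives $\mathbb E(1+g)^{-2}=o(1/\bar F)$.

Let $\mathbb E'$ denote expectation given the past. Under it, $e\sim\mathcal N(A\Delta(n-1),W)$. Put $v=\mathbb E'|e|^2$ and $d_n=\mathbb E|\Delta(n)|^2$. For $0<\alpha\le1$,
$$v^\alpha\le(\omega L)^\alpha+|A\Delta(n-1)|^2. \tag{5}$$
Because $W\succeq I$, each coordinate of $e$ has density at most one, even given the other coordinates.

*Part (c).* Here $y_0=0$. Hölder's inequality, $\mathbb E'|e|^4\le3v^2$ and $12/(5r)\le4/5$ give
$$\mathbb E'(|e|/|e_1|)^{2/r}\le\big(\mathbb E'|e|^{12/r}\big)^{1/6}\big(\mathbb E'|e_1|^{-12/(5r)}\big)^{5/6}\le Cv^{1/r}.$$
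By (4), (5) and Lemmas 1 and 2,
$$d_n\le\frac{Cr^2(\omega L)^{1/r}}{N\bar F}+o(1/\bar F)+O(1/\bar F)\,d_{n-1},$$
uniformly in $n$. Iterating proves (c).

*Part (b).* We may assume $\varepsilon<1/4$. Use the better of two decompositions. One is Lemma 2 with $r=2$. The other separates the first coordinate from the rest, and Lemma 2 with $r=1$ applies to the remaining coordinates. This gives
$$\sum_k\kappa(y_k)^2\le12\min\Big\{\frac{|e|}{|e_1|},\frac{|e|^2}{e_2^2}\Big\}\le12\,|e|^{1+2\varepsilon}|e_1|^{-(1-2\varepsilon)}|e_2|^{-4\varepsilon}.$$
Both singular exponents are less than one. By Hölder's inequality, the conditional mean is at most $C_\varepsilon v^{1/2+\varepsilon}$. Conclude as in (c).

*Part (a).* Put $\eta=\bar F^{-1/4}\le1$, and let $k$ be the first index with $|e_k|\ge\eta$. Let $y_0$ consist of the earlier coordinates and put $y_1=e-y_0$. If there is no such $k$, take $y_0=e$ and stay silent.

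Then $\mathbb E'|y_0|^2\le2L\eta^3$ and $\kappa(y_1)^2\le6|e|^2/e_k^2$. For each fixed $i$, Gaussian conditioning gives $\mathbb E'[\,|e|^2\mid e_i]\le C(v+e_i^2)$. Also $\mathbb E'[e_i^{-2};|e_i|\ge\eta]\le2/\eta$. Summing over $i$ and using (4),
$$d_n\le C\eta^3+\frac{C(1+d_{n-1})}{\bar F\eta}.$$
Since $1/(\bar F\eta)=\eta^3$, this proves (a).

*Part (d).* Take $y_1=e$. By (1), $\Sigma\preceq\omega(1-\|A\|^2)^{-1}I$. Insert $\kappa(e)^2\le\lambda_L/\lambda_1$ in (4). ∎

## Appendix D: Tools for the Lower Bounds

**Lemma 3 (Rounding to a Projection).** In each slot there is a $\Sigma^{-1}$-orthogonal projection $\Pi$ with $\operatorname{rank}\Pi\le\operatorname{rank}E$ such that $\Gamma=\Pi\Sigma$ satisfies $0\preceq\Gamma\preceq\Sigma$ and
$$\|P-(\Sigma-\Gamma)\|_*\le2\gamma_n,\qquad |e-\Pi e|\le\sqrt{\gamma_n}+2\gamma_n|e|, \tag{6}$$
$$b_n:=\|\Pi\|_*\le\sqrt{2\sigma_1\bar F\gamma_n}+2\gamma_n. \tag{7}$$

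*Proof:* Let $v_k$ be the right singular vectors of $E\Sigma^{1/2}$, and put $u_k=\Sigma^{1/2}v_k$. There are $\pi_k\in[0,1)$ such that
$$KE\Sigma=\sum_k\pi_ku_ku_k^T,\qquad KK^T=\sum_k\pi_k(1-\pi_k)u_ku_k^T.$$
Take $\Gamma=\sum_{\pi_k\ge1/2}u_ku_k^T$ and $\Pi=\Gamma\Sigma^{-1}$. Since $\min\{\pi,1-\pi\}\le2\pi(1-\pi)$, we have $\|KE\Sigma-\Gamma\|_*\le2\gamma_n$. Since $\Sigma\succeq I$, also $\|KE-\Pi\|_*\le2\gamma_n$. Now use (2) and $\|KE\|_*\le\|K\|_F\|E\|_F$. ∎

For an expanding plant, the min–max principle gives, for every $i$,
$$a^2\lambda_i(P(n))+1\le\lambda_i(\Sigma(n+1))\le\bar a^2\lambda_i(P(n))+\omega. \tag{8}$$

*Random slot.* Fix a policy with MSE $D<\infty$ and a window length $m_0$. Choose $t$ uniformly from $\{m_0+2,\dots,m\}$, independently of the system, and let the horizon $m$ grow. For $0\le j\le m_0+1$, we have $\mathbb E\gamma_{t-j}\le D+o(1)$. Moreover, shifting a bounded process within the window changes its mean by $O(1/m)$.

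## Appendix E: Proof of Theorem 3

The matrix $X=\sum_{k\ge1}(A^{-k})^TA^{-k}$ satisfies $A^TXA=X+I$. The plant is therefore expanding in the coordinates $X^{1/2}x$. This change preserves (1) and the number of streams, and it changes the gain and the MSE by bounded factors. After rescaling, we may assume (8).

Put $\eta=\bar F^{-1/4}$ and $\Lambda=\bar a^2+\omega$. Let $T=O(\log\bar F)$ be the least integer with $a^T\ge\Lambda/\eta^2$. It suffices to consider policies with $D\le\eta^3$.

*A. The spectrum separates.* By Markov's inequality, with probability $1-O(T\eta)$, every slot $n\in[t-T-1,t]$ satisfies
$$|A\Delta(n-1)|\le\eta,\qquad\gamma_n\le\eta^2,\qquad|e(n)|\le1/\eta. \tag{9}$$
By (6), $y=\Pi e$ then lies within $4\eta$ of $w=w(n-1)$.

Let the subscript $\perp$ denote the coordinates after the first, and put $\rho^2=(1-1/a)/(16\Lambda)$. For $n=t-T+i$ and $-1\le i<T$, define
$$\mathcal E_i=\big\{|w_1|\ge(i+2)^{-2},\ \ |w_\perp|\le\rho\,a^{i/2}|w_1|\big\}.$$
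Given the past, this event has probability at least some $p_i>0$ that does not depend on the eigenbasis, by compactness. The density and tail bounds for $w$ give $1-p_i=O((i+2)^{-2})$. Hence all these events occur with probability at least $p=\prod_{i\ge-1}p_i>0$.

Suppose they occur together with (9). For large $\bar F$, we have $y_1\ne0$ and $\Lambda|y_\perp|^2/y_1^2\le(1-1/a)a^i$. Thus $\Pi$ has rank one and $\Gamma=yy^T/(y^T\Sigma^{-1}y)$. The matrix $\Sigma-\Gamma$ is singular, so (6) and (8) give $\lambda_1(\Sigma(n+1))\le\Lambda$. Restricting $P$ to the coordinates after the first gives
$$\lambda_2(P)\ge\lambda_2(\Sigma)-\lambda_1(\Sigma)\frac{|y_\perp|^2}{y_1^2}-2\eta^2.$$
By (8) and induction, $\lambda_2(\Sigma(t-T+i))\ge a^i$ for $0\le i\le T$. Consequently the event
$$\mathcal A=\big\{\lambda_1(\Sigma(t))\le\eta^2\lambda_2(\Sigma(t)),\ \ |A\Delta(t-1)|\le1\big\}$$
has probability at least $p/2$.

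*B. Cost of a separated spectrum.* The event $\mathcal A$ is determined by the past. On it, with conditional probability at least $c\eta$,
$$4\eta\le|e_1|\le5\eta,\qquad1\le|e|\le2,\qquad\sigma_1\le20N.$$
Suppose in addition that $\gamma_t\le\eta^2$. Then (6) gives $\eta\le|y_1|\le8\eta$ and $1/2\le|y|\le3$. Hence
$$b_t=\kappa(y)\ge\frac{|y|\,|y_1|}{y_1^2+\eta^2|y|^2}\ge\frac1{146\eta}.$$
By (7), $\gamma_t\ge c/(\bar F\eta^2)=c\eta^2$. This bound is immediate if $\gamma_t>\eta^2$. Thus $\mathbb E\gamma_t\ge c\eta^3$, and so $D\ge c\eta^3$. ∎

## Appendix F: Counting the Eigenvalues of $\Sigma$

Call slot $n$ *clean* if $e\ne0$ and
$$2\gamma_n\le1,\qquad|A\Delta(n-1)|\le1,\qquad|e-\Pi e|\le\min\{1,|e|/4\}.$$
In a clean slot, $\Pi\ne0$.

Let $U$ be an orthonormal basis of the range of $\Pi^T$, and put $S=U^T\Sigma U$ and $Y=\Sigma US^{-1}$. Then
$$\Pi=YU^T,\qquad\Gamma=YSY^T,\qquad U^TY=I,\qquad(\Sigma-\Gamma)U=0.$$
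Both $Y^TY$ and $S$ are at least $I$. Hence the nonzero singular values $\xi_k$ of $\Pi$ and the nonzero eigenvalues $\mu_k$ of $\Gamma$ are all at least one. Define
$$\begin{aligned}
\delta_n&=\sum_k(1+\log\xi_k), & \nu_n(s)&=\#\{i:\log\lambda_i(\Sigma(n))\le s\},\\
Z_n(s)&=\#\{k:\log\mu_k\ge s\}, & \bar Z_n(s)&=\sum_k\min\{1,s^{-1}\log\mu_k\}.
\end{aligned}$$
Note that $\operatorname{rank}\Pi\le\delta_n\le b_n$.

**Lemma 4 (Eigenvalue Counts).** For an expanding plant there is a positive integer $Q=Q(a,\bar a,\omega)$ with the following property. If $s\ge Q\log L$ and the $\lfloor Qs\rfloor$ slots before $n$ are clean, then
$$\frac1Q\sum_{1\le j\le s/Q}Z_{n-j}(s)-\mathcal R_n(s)\ \le\ \nu_n(s)\ \le\ Q\sum_{1\le j\le Qs}\bar Z_{n-j}(s)+\mathcal R_n(s),$$
where $\mathcal R_n(s)=(Q/s)\sum_{1\le j\le Qs}\delta_{n-j}$.

*Proof:*

*A. One measurement.* For $x>0$ we have $UU^T/x\preceq(\Sigma-\Gamma+xI)^{-1}\preceq I/x$. Therefore
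$$\det(I+S/x)\le\frac{\det(\Sigma+xI)}{\det(\Sigma-\Gamma+xI)}\le\det(I+\Gamma/x)\le\det(Y^TY)\det(I+S/x).$$
The last step uses $(Y^TY)^{-1}\preceq I$. Also $\log\det(Y^TY)\le2\delta_n$. In a clean slot, replacing $\Sigma-\Gamma$ by $P$ changes the logarithm of the ratio by at most $1/x$, by (6).

For $0<x<y$, define
$$\Phi_{x,y}(\Sigma)=\sum_i\log\frac{\lambda_i+y}{\lambda_i+x}.$$
Each summand is positive and decreasing in $\lambda_i$. Subtracting the estimates at $x$ and $y$ shows that, in a clean slot and for $x\ge a^{-2}$,
$$\Big|\Phi_{x,y}(P)-\Phi_{x,y}(\Sigma)-\sum_k\int_x^y\frac{\mu_k}{\mu_k+z}\frac{dz}z\Big|\le C\delta_n. \tag{10}$$

*B. Upper count.* Start from $x_0=\exp(s)$ and $y_0=\exp(2s)$, and iterate the map $z\mapsto(z+1)/a^2$. By (8),
$$\Phi_{x_{j-1},y_{j-1}}(\Sigma(n-j+1))\le\Phi_{x_j,y_j}(P(n-j)). \tag{11}$$
We have $x_j\ge a^{-2}$ and $\log(y_j/x_j)\le s$. Each integral in (10) is therefore at most $\min\{s,\log\mu_k\}+\log(1+a^2)$.

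After $J=\lfloor Qs\rfloor$ steps, the remaining potential is at most $L(y_J-x_J)/x_J\le La^{2-2J}\exp(2s)\le1$, if $Q$ is large. The initial potential is at least $s\nu_n(s)/2$. Summing (10) and (11) gives the upper count.

*C. Lower count.* Start from $x_0=\exp(s/4)$ and $y_0=\exp(s/2)$, and iterate $z\mapsto(z+\omega)/\bar a^2$. By (8), inequality (11) is reversed. For large $Q$ and $j\le s/Q$,
$$1\le x_j\le2\bar a^{-2j}x_0,\qquad\bar a^{-2j}y_0\le y_j\le y_0.$$
Thus $\log(y_j/x_j)\ge s/8$, and each $\mu_k\ge\exp(s)$ contributes at least $s/16$ to the sum in (10). The initial potential is at most $s\nu_n(s)/4+L\exp(-s/2)\le s\nu_n(s)/4+1$. The remaining potential is nonnegative. Summing gives the lower count. ∎

## Appendix G: Proof of Theorem 4

*A. Setup.* Suppose $20M_r^-<\beta^2$, where $r=L$ in parts (a) and (b). Take a large $\bar F$ along a sequence attaining the lower limit, a nearly optimal policy, and then a long horizon. By (7) and the Cauchy–Schwarz inequality,
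$$\mathbb Eb_{t-j}\le\beta\qquad(0\le j\le L^2).$$
The MSE tends to zero, while $|e|$ stays bounded above and away from zero in probability. By (6), all slots in $[t-L^2,t]$ are therefore clean with probability as close to one as we wish.

A clean slot has $b_t\ge1$, so $\beta\ge1$. This proves (a). It also allows us to assume that $L$ is large in (b) and (c). We derive a contradiction in each of the following cases.

- For (b), take $\beta=c_0\log L$ with $c_0$ small, and put $\varepsilon=1/4$.
- For (c), take $\beta^2=L^{1/r-3\varepsilon}$, with $r$ fixed and $0<\varepsilon<1/(3r)$.

In both cases, every slot in the window has $\mathbb E\operatorname{rank}\Pi\le\log L$ and $\mathbb E\delta\le\log^2L$. In the second case this follows from $\delta\le r(1+\log(1+b))$ and Jensen's inequality.

Below, "with high probability" (w.h.p.) means with probability $1-o(1)$ as $L\to\infty$. It applies to one scale $s$ and one slot $t-j$, $j\le L$, at a time, with a uniform error term.

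*B. Typical slots.* Let $e_{\mathcal I}$ be the restriction of $e$ to an interval $\mathcal I$ of coordinates. The fresh noise is independent of the eigenbasis. Chi-square tail bounds and a union bound over intervals show that w.h.p.
$$\#\mathcal I/2\le|e_{\mathcal I}|^2\le2\omega\,\#\mathcal I\qquad\text{whenever }\#\mathcal I\ge L^{\varepsilon/2}. \tag{12}$$

Call $s$ *regular* if $L^\varepsilon\le s\le L^{1-\varepsilon}/\beta^2$. For regular $s$, Lemma 4 and Markov's inequality show that w.h.p.
$$b\le\beta\log L,\qquad\mathcal R(s)\le\log^3L,\qquad\nu(s+1)\le s\log^2L. \tag{13}$$
Let $e'$ consist of the first $\nu(s+1)$ coordinates of $e$. By (12) and (13), $b^2|e'|^2=o(L)$, so $|\Pi e'|\le|e|/4$. Hence, in a clean slot,
$$|e|/2\le|\Gamma\Sigma^{-1}(e-e')|\le\|\Gamma\|\exp(-s-1)\,|e|.$$
It follows that $Z(s)\ge1$ w.h.p.

By Markov's inequality, w.h.p. at least half of the terms $Z_{t-j}(s)$ with $1\le j\le s/Q$ are positive. Lemma 4 then gives, w.h.p.,
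$$cs\le\nu_t(s)\le s\log^2L. \tag{14}$$

*C. Cuts.* Call $k$ a *cut* if $2k<L$ and the eigenvalues of $\Sigma(t)$ satisfy $\lambda_{2k+1}\ge\exp(\log^2L)\,\lambda_k$. If $s/2$ and $s$ are regular, then w.h.p. there is a cut with
$$cs\le\nu_t(s/2)\le k\le\nu_t(s). \tag{15}$$
Indeed, cross $[s/2,s]$ in steps of length $\log^2L$. There are more than $\log_2L$ steps, so some step has $\nu_t(u+\log^2L)\le2\nu_t(u)$. Take $k=\nu_t(u)$.

Let $f$ and $h$ be restrictions of $e$ supported in $[1,k]$ and $(2k,L]$, respectively. Since $\Pi\Sigma$ is symmetric, (12) and (13) give
$$|f^T\Pi h|=|(\Sigma^{-1}h)^T\Pi\,\Sigma f|\le L^3\exp(-\log^2L). \tag{16}$$
Now take $f=e_{(k/2,k]}$. In a clean slot, $f^T\Pi e\ge|f|^2-|f|$. By (12) and (16), every cut with $k\ge cL^\varepsilon$ satisfies
$$e_{(k/2,k]}^T\,\Pi\,e_{[1,2k]}\ge k/5. \tag{17}$$
The same inequality holds for $k=L$, with intervals truncated at $L$.

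*D. Proof of (c).* Put $s_i=2L^{\varepsilon+(i-1)(1/r-2\varepsilon)}$ for $1\le i\le r$. Both $s_i$ and $s_i/2$ are regular, because $\beta^2s_r=2L^{1-2r\varepsilon}$. W.h.p. there are cuts $k_i$ as in (15). Put $k_0=0$ and $k_{r+1}=L$. By (13)–(15),
$$b_t^2\,k_{i-1}=o(k_i)\qquad(1\le i\le r+1).$$

Consider the $(r+1)\times(r+1)$ matrix whose $(i,l)$ entry is
$$e_{(k_i/2,k_i]}^T\,\Pi\,e_{(2k_{l-1},2k_l]}.$$
By (12) and (17), its diagonal entries are at least $k_i/5-Cb_t\sqrt{k_ik_{i-1}}\ge1$. The entries above the diagonal obey (16), and all entries are at most $L^3$ in absolute value.

Every nonidentity permutation uses an entry above the diagonal. Since $r$ is fixed, the determinant is at least $1-o(1)$. Thus $\operatorname{rank}\Pi\ge r+1$, a contradiction. Renaming $\varepsilon$ proves (c).

*E. Many scales of growth.* For (b), we need order $\log L$ geometrically separated cuts. Put
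$$\theta=51Q^4,\qquad s_i=\lceil2L^{1/4}\rceil\theta^i,\qquad\ell=\Big\lfloor\frac{\log L}{8\log\theta}\Big\rfloor.$$
For $0\le i\le\ell$, both $s_i$ and $s_i/2$ are regular. Write $\langle\cdot\rangle_m$ for the average over the $m$ slots before $t$, and define
$$X_i=1+\langle Z(s_{i+1})\rangle_{Qs_i},\qquad X_i'=1+\langle Z(s_{i+1})\rangle_{s_{i+1}/Q},$$
$$V_i=\langle\bar Z(s_i)-Z(s_{i+1})\rangle_{Qs_i}\ge0.$$

An eigenvalue with $\log\mu_k=u$ contributes
$$\sum_{i:\,s_{i+1}>u}\min\{1,u/s_i\}\le3$$
to $\sum_i[\bar Z(s_i)-Z(s_{i+1})]$. Therefore
$$\sum_{i<\ell}\Pr(V_i\ge1)\le3\beta. \tag{18}$$
Here and in (19) we omit the errors caused by time shifts. All variables are bounded by $L+1$, so these errors vanish as the horizon grows.

The variable $X_i'$ is the mean of $\theta/Q^2$ time shifts $X^{(l)}$ of $X_i$, one of which is $X_i$ itself. Put $\psi(u)=u-1-\log u\ge0$. Then
$$\log X_i'-\operatorname{mean}_l\log X^{(l)}=\operatorname{mean}_l\psi(X^{(l)}/X_i')\ge\frac{\mathbf 1\{X_i\ge2X_i'\}}{4\theta}.$$
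Next enlarge the window of $X_i'$ by the factor $Q^2$, and then raise the threshold to $s_{i+2}$. Since $\log$ is concave and 1-Lipschitz on $[1,\infty)$,
$$\mathbb E\log X_i'\le\mathbb E\log X_{i+1}+\mathbb E[Z_t(s_{i+1})-Z_t(s_{i+2})].$$
These two inequalities telescope to
$$\sum_{i<\ell}\Pr(X_i\ge2X_i')\le4\theta\big(\log(1+\beta)+\beta\big)\le8\theta\beta. \tag{19}$$

Call $i<\ell$ *good* if the following conditions hold.

1. $V_i<1$ and $X_i<2X_i'$.
2. The window is clean, $X_i'\ge3/2$, both $\mathcal R_t(s_i)$ and $\mathcal R_t(s_{i+1})$ are at most $s_i$, and there is a cut $k_i$ satisfying (15) at $s_i$.

The second condition holds w.h.p. by Parts B and C. The expected number of indices that are not good is thus at most $(8\theta+3)\beta+o(\ell)$. This is at most $\ell/4$ if $c_0$ is small. With probability at least $1/2$, at least $\ell/2$ indices are good.

For a good index, Lemma 4 gives
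$$\nu_t(s_i)\le4Q^2s_iX_i',\qquad\nu_t(s_{i+1})\ge\Big(\frac\theta{3Q^2}-1\Big)s_iX_i'\ge4\nu_t(s_i).$$
Hence good indices $i$ and $i'\ge i+2$ have $k_{i'}\ge\nu_t(s_{i+1})\ge4k_i$. Keeping every other good index and relabeling, we obtain $J\ge\ell/4$ cuts with $k_{j+1}\ge4k_j$.

*F. Proof of (b).* For these cuts put
$$f_j=\frac{e_{(k_j/2,k_j]}}{\sqrt{k_j}},\qquad h_j=\frac{e_{[1,2k_j]}}{\sqrt{k_j}},\qquad\Theta=\sum_{j=1}^Jh_jf_j^T.$$
By (12), the $f_j$ are orthogonal with $|f_j|^2\le2\omega$, and $0\le h_j^Th_l\le4\omega\,2^{-|j-l|}$. The Gram matrix of the $h_j$ therefore has norm at most $12\omega$, so $\|\Theta\|\le5\omega$.

By (17), $\operatorname{Tr}(\Pi\Theta)\ge J/5$. Duality of the operator and nuclear norms gives
$$b_t\ge\frac J{25\omega}\ge\frac\ell{100\omega}$$
with probability at least $1/2-o(1)$. Hence $\beta\ge\mathbb Eb_t\ge\ell/(300\omega)$. This contradicts $\beta=c_0\log L$ when $c_0=c_0(a,\bar a,\omega)$ is small enough. ∎
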